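# The Price of Data-Blind Sensor Scheduling for Remote State Estimation over Lossy Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the accuracy that a sensor scheduler loses by never reading the sensor data. We consider $N$ independent unstable linear plants and links with independent packet losses. The benchmark scheduler sees all measurements and fills packets freely, and each plant's estimator may be any function of that plant's delivered packets and their arrival times. Under the same average channel budget, an Age of Information (AoI) threshold policy is within a factor $300\,\omega\kappa^{2/3}$ of this benchmark. Here $\kappa\le2+\max_i\|A_i\|^2$, where $A_i$ are the system matrices. We have $\omega=1$ for Gaussian plants, and $\omega=2\pi ed^2$ for fully observed plants whose standardized noise coordinates are independent with densities at most $d$. The factor does not depend on $N$, the budget, the state dimensions or the loss probabilities, and its order in $\omega$ and $\kappa$ cannot be improved. For a limit of $M$ transmissions in every slot, with $\omega$ and $\kappa$ bounded and success probabilities bounded below, we obtain a constant factor with $O(\log M)$ spare channels, and with none if $M$ is large and $N=O(M^2/\log M)$. For identical plants and links, serving the oldest sensors is within a factor independent of $N$ and $M$.

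## I. Introduction

When many plants are monitored over a few unreliable channels, a scheduler must decide which sensors transmit. It can use the measurements, or it can use only the delivery history. The second design is attractive because the scheduler can sit in the transport layer and leave the packets encrypted. Chang, Cao and Zheng [1] proposed their lightweight scheduler for these reasons. This raises the question of how much is lost by not looking at the data.

The classical answer concerns integrators. Åström and Bernhardsson [2] showed that event-triggered sampling of a scalar integrator has one third of the error of periodic sampling at the same mean rate. Thelander Andrén *et al.* [3] obtained tight bounds for multidimensional integrators. Policies with and without knowledge of the signal have also been derived for a Wiener process with random delay [4] and for scalar Gauss–Markov sources sharing channels [5]. For random walks on a random-access channel, Chen *et al.* [6] found a gain close to three. Cogill *et al.* [7] gave a data-dependent rule within a factor six of the optimum for a weighted sum of error and communication rate.

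A second line of work expresses the estimation error as a function of the AoI and schedules on that function [1], [8]–[11]. Its guarantees compare age-based policies with one another, so they do not measure the value of the data.

The comparison at a fixed budget is delicate for unstable plants. Their error is exponential in the sampling interval, so losing a constant factor in rate can cost an unbounded factor in error. For this reason a guarantee for a weighted sum of error and rate does not settle it. To our knowledge, no published bound covers general linear plants at equal budget.

In this paper, we give such a bound and find its exact order. The contributions are as follows.

1. Under an average channel budget, an AoI threshold policy is within a factor $300\,\omega\kappa^{2/3}$ of every scheme in the benchmark class. For Gaussian plants with $\|A_i\|\le\sqrt2$, the factor is below $64$ (Theorem 1).
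2. The order $\omega\kappa^{2/3}$ is attained (Theorem 4). Thus a large gain from reading the data requires either sharply peaked noise or fast error growth within one slot.
3. For every continuous-time linear Gaussian system, event-triggered sampling gains at most a factor $50$ over periodic sampling with the same mean interval (Corollary 1).
4. Under the per-slot constraint of [1], we obtain constant factors in the three regimes listed in the abstract (Theorems 2 and 3). The case of heterogeneous plants with no spare channels and $N\gg M^2/\log M$ remains open.

Section II states the model, and Section III describes the policies. Section IV bounds their performance. Section V gives matching examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\rho(\cdot)$ the spectral radius. We write $a\wedge b=\min\{a,b\}$ and $\mathbb E[X;\mathcal A]=\mathbb E[X\mathbf 1_{\mathcal A}]$.

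## II. Problem Formulation

### A. System Model

There are $N$ independent plants
$$x_i(t+1)=A_ix_i(t)+w_i(t).$$
The noise $w_i$ is i.i.d. with mean zero and covariance $Q_i$. As in [1], $\rho(A_i)>1$ and $(A_i,\sqrt{Q_i})$ is controllable. Sensor $i$ keeps a local estimate $z_i(t)$ with error covariance $\bar P_i$. Each plant belongs to one of two cases.

*Case 1.* The plant noise is Gaussian. The sensor takes linear measurements with independent white Gaussian noise and runs a Kalman filter in steady state. Exact measurement of the state is allowed. We set $\omega_i=1$.

*Case 2.* The sensor measures the state exactly, so $z_i=x_i$ and $\bar P_i=0$. The noise is $w_i(t-1)=B_i\xi_i(t)$, where the coordinates of $\xi_i(t)$ are independent, with mean zero, variance one and densities at most $d_i$. We set $\omega_i=2\pi ed_i^2$.

In both cases,
$$z_i(t)=A_iz_i(t-1)+B_i\xi_i(t),\tag{1}$$
where the $\xi_i(t)$ are i.i.d., standardized, and independent of all earlier measurements. In Case 1 they are Gaussian and $B_iB_i^T=A_i\bar P_iA_i^T+Q_i-\bar P_i$. Given all measurements up to time $t$, the error $x_i(t)-z_i(t)$ has mean zero and covariance $\bar P_i$.

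Let $u_i(t)=1$ if sensor $i$ transmits in slot $t$, and $u_i(t)=0$ otherwise. Each attempt succeeds independently with probability $p_i\in(0,1]$, and its outcome is acknowledged. Put $q_i=1-p_i$. We assume the stability condition $\rho^2(A_i)q_i<1$ of [1].

Slot $0$ counts as a delivery for every sensor. The age $\Delta_i(t)$ equals $1$ in a slot with a delivery and otherwise increases by one. A *cycle* consists of a delivery slot and the following slots before the next delivery.

### B. Problem Formulation

We compare two classes of schemes.

In a **blind** scheme, decisions depend only on past outcomes and a random seed. A packet sent in slot $t$ contains $z_i(t-1)$, and the remote estimate at age $k$ is $\hat x_i(t)=A_i^kz_i(t-k)$. Its mean-square error is
$$f_i(k)=\operatorname{Tr}\bar P_i+\sum_{j=0}^{k-1}\|A_i^jB_i\|_F^2=\operatorname{Tr}\Big(A_i^k\bar P_i(A_i^k)^T+\sum_{j=0}^{k-1}A_i^jQ_i(A_i^j)^T\Big).\tag{2}$$

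In an **informed** scheme, the decisions and packet contents in slot $t$ are arbitrary functions of all measurements before $t$, past outcomes and the seed. The estimate $\hat x_i(t)$ is an arbitrary function of $t$, the seed, and the contents and arrival times of the packets delivered from sensor $i$ up to slot $t$. The estimator may therefore draw conclusions from silence. It does not observe erased attempts or the traffic of other sensors.

The cost of a scheme is
$$J=\limsup_{L\to\infty}\frac1L\sum_{t<L}\sum_{i=1}^N\mathbb E\|x_i(t)-\hat x_i(t)\|^2 .$$
We use the per-slot constraint of [1] and its relaxation, in which $M>0$ may be real:
$$\sum_iu_i(t)\le M\quad\text{for all }t\ge1,\tag{3}$$
$$\limsup_{L\to\infty}\frac1L\sum_{1\le t<L}\sum_i\mathbb Eu_i(t)\le M.\tag{4}$$
Let $J_{\rm bl}(M)$ and $J_{\rm in}(M)$ be the infimal blind and informed costs under (3). Let $\bar J_{\rm bl}(M)$ and $\bar J_{\rm in}(M)$ be those under (4). Clearly $\bar J_{\rm in}\le J_{\rm in}$.

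Put $F_i(n)=\sum_{k=1}^nf_i(k)$ and interpolate linearly between integers. Since $f_i$ increases to infinity, $F_i$ is convex and superlinear. Define
$$\omega=\max_i\omega_i,\qquad \kappa=\max_i\sup_{n\ge1}\frac{F_i(n+1)}{F_i(n)}.$$
From $f_i(k+1)\le\|A_i\|^2f_i(k)+\operatorname{Tr}Q_i$ and $\operatorname{Tr}Q_i\le f_i(1)$ we get $2\le\kappa\le2+\max_i\|A_i\|^2$. Our bounds involve
$$\Gamma=\omega\min\{50\operatorname{Sp}(\kappa),\,300\kappa^{2/3}\},\qquad \operatorname{Sp}(\kappa)=\max_{0\le\varepsilon\le1}\frac{1-\varepsilon+\varepsilon\kappa}{\kappa^\varepsilon}.\tag{5}$$
The function $\operatorname{Sp}$ is Specht's ratio. It increases on $[1,\infty)$, and $\operatorname{Sp}(4)<1.27$.

We work with the exact error (2). The spectral-radius bound in [1, Lemma 1] can fail for non-normal matrices: $A=\left(\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right)$ gives $\operatorname{Tr}(AA^T)=9>\rho^2(A)\operatorname{Tr}I=8$.

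## III. Data-Blind Scheduling Policies

Our guarantees concern the three policies below, rather than the index rule of [1]. None of them needs matrix computations at run time.

The first is the familiar **threshold policy** [1], [9]. Fix a real $h\ge1$. After each delivery, draw $\hat h\in\{\lfloor h\rfloor,\lfloor h\rfloor+1\}$ with mean $h$. Transmit in every slot $t$ with $\Delta_i(t-1)\ge\hat h$. Define
$$\Phi_i(h)=\sum_{j\ge0}p_iq_i^jF_i(h+j).$$
This function is finite, increasing and convex.

**Lemma 1.** *The threshold policy has transmission rate and cost*
$$r_i(h)=\frac1{p_ih+q_i},\qquad J_i(h)=\frac{\Phi_i(h)}{h+q_i/p_i}.$$
*Moreover, $\Phi_i(h+1)\le\kappa^{2p_i}\Phi_i(h)$.*

*Proof.* A cycle has length $\hat h+G$, where $\mathbb P(G=j)=p_iq_i^j$, and it uses $G+1$ attempts. The renewal-reward theorem gives both formulas. The bound $\Phi_i(h+1)\le\kappa\Phi_i(h)$ proves the last claim for $p_i\ge1/2$. For $p_i\le1/2$, use $\Phi_i(h)\ge q_i\Phi_i(h+1)$ and $1/q_i\le4^{p_i}\le\kappa^{2p_i}$. ∎

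Let $h_1^*,\dots,h_N^*$ minimize $\sum_iJ_i(h_i)$ subject to $\sum_ir_i(h_i)\le M$, and call the minimum $J_{\rm th}(M)$. In the variables $r_i$ this is a separable convex program, solved once offline.

The threshold policy may violate (3). The second policy enforces a limit of $M'$ channels in every slot.

**Algorithm 1 (periodic requests).** The parameters are $M'$ and an integer $\nu\ge0$.

1. Set $T_i=\lceil h_i^*+q_i/p_i\rceil+\nu$. Draw independent phases $U_i$, uniform on $\{1,\dots,T_i\}$.
2. Sensor $i$ issues requests in slots $U_i,U_i+T_i,\dots$. At a request it joins a first-come first-served queue, unless it is already waiting or holding a channel.
3. In each slot, after the requests, free channels go to the head of the queue. A sensor holding a channel transmits in every slot until it succeeds, and then releases the channel.

The third policy is **oldest-first** [8]. It keeps the sensors in a list, serves the first $M$, and moves each delivered sensor to the back.

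## IV. Performance Analysis

We first study one cycle and drop the index $i$. In Lemmas 2–4, $\omega$ is the parameter of the plant under study. Put $c=\operatorname{Tr}\bar P$ and
$$X_k=\sum_{j=1}^kA^{k-j}B\xi_j,\qquad S_n=\sum_{k=1}^n\big(c+\|X_k-m_k\|^2\big).$$
The vectors $m_k$ are deterministic and arbitrary. They represent what an estimator may infer from silence.

An informed scheduler ends a cycle when it chooses, so we need a lower bound on $\mathbb ES_\tau$ for a random time $\tau$. We obtain it from exponential weights of the accumulated error. Such weights also appear in stochastic event triggers [12], where they preserve Gaussianity.

**Lemma 2.** *Let $\xi$ stack finitely many of the vectors $\xi_j$. For every matrix $H$, vector $y$ and $s>0$,*
$$\mathbb E\exp(-s\omega\|H\xi-y\|^2)\le\det(I+2sHH^T)^{-1/2}.$$

*Proof.* See Appendix A. ∎

Let $K_n$ be the covariance of $(X_1,\dots,X_n)$, so that $cn+\operatorname{Tr}K_n=F(n)$. For $s>0$ define
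$$D(n)=scn+\tfrac12\ln\det(I+2sK_n),\qquad D(0)=0.$$

**Lemma 3.** *The sequence $D$ is convex, and*
$$\mathbb Ee^{-s\omega S_n}\le e^{-D(n)},\qquad \tfrac12\ln(1+2sF(n))\le D(n)\le sF(n).\tag{6}$$

*Proof.* The first inequality is Lemma 2, since either $c=0$ or $\omega=1$. The other two follow from $1+\sum a_j\le\prod(1+a_j)\le e^{\sum a_j}$ for $a_j\ge0$.

Convexity is a form of the monotonicity of the Riccati iteration started at zero [13]. Since $D$ depends only on covariances, we may take the $\xi_j$ Gaussian. Let $O_k=\sqrt{2s}X_k+\eta_k$, with independent standard Gaussian vectors $\eta_k$. Then
$$\det(I+2sK_n)=\prod_{k\le n}\det V_k,\qquad V_k=\operatorname{Cov}(O_k\mid O_1,\dots,O_{k-1}).$$
Given $\xi_1$, the vector $O_1$ is independent of the later observations. Also, $(O_2,\dots,O_{k+1})$ is then a known shift of a copy of $(O_1,\dots,O_k)$. Extra conditioning reduces covariance, so $V_{k+1}\succeq V_k$. Hence the increments of $D$ are nondecreasing. ∎

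The next lemma is the core of the paper. It allows $\tau$ to depend on the whole noise path, including its future.

**Lemma 4 (Random horizon).** *For every random $\tau\in\{1,2,\dots\}$ with finite mean,*
$$F(\mathbb E\tau)\le\Gamma\,\mathbb ES_\tau .$$

*Proof.* Write $\mathbb E\tau=n+\varepsilon$, with $n$ an integer and $0\le\varepsilon<1$. Put
$$Y=s\omega S_\tau,\qquad \delta=D(n+1)-D(n)>0,\qquad \lambda(k)=D(n)+(k-n)\delta.$$
By convexity, $\lambda(k)\le D(k)$ at all integers $k\ge0$. Since $S$ is nondecreasing, (6) gives
$$\mathbb E[e^{-Y};\tau\ge k]\le\mathbb Ee^{-s\omega S_k}\le e^{-\lambda(k)}.\tag{7}$$

Let $\psi(v)$ equal $0$ for $v\le0$, equal $v$ for $0\le v\le1$, and equal $e^{v-1}$ for $v\ge1$. Then
$$v\le y+e^{-y}\psi(v)\qquad(v\in\mathbb R,\ y\ge0).\tag{8}$$
For $0\le v\le1$ this follows from $1-e^{-y}\le y$. For $v\ge1$ it follows from $e^{v-y-1}\ge v-y$.

*Step 1.* Let $Z=\lambda(\tau)$. Applying (7) to the least $k\ge0$ with $\lambda(k)\ge z$ gives
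$$\mathbb E[e^{-Y};Z\ge z]\le e^{-z}\qquad\text{for every real }z.$$
Put $z_0=\ln(1+e^{-2})$ and $V=(Z-z_0)/2$. Then
$$\mathbb E[e^{-Y}\psi(V)]=\int_0^\infty\psi'(v)\,\mathbb E[e^{-Y};V\ge v]\,dv\le e^{-z_0}\int_0^\infty\psi'(v)e^{-2v}dv=\frac12 .$$
Taking expectations in (8) yields
$$2\,\mathbb EY\ge\lambda(\mathbb E\tau)-\ln(e+e^{-1}).\tag{9}$$

Let $\tilde F=F(n)^{1-\varepsilon}F(n+1)^\varepsilon$. By (6) and the convexity of $v\mapsto\ln(1+e^v)$,
$$\lambda(\mathbb E\tau)=(1-\varepsilon)D(n)+\varepsilon D(n+1)\ge\tfrac12\ln(1+2s\tilde F).$$
Choose $s=12/\tilde F$. Since $\ln\frac5{e+e^{-1}}>0.48$, inequality (9) gives
$$\tilde F\le50\,\omega\,\mathbb ES_\tau.\tag{10}$$
As $F(n+\varepsilon)\le\operatorname{Sp}(\kappa)\tilde F$, this proves the first bound in (5).

*Step 2.* We claim that
$$\varepsilon^3F(n+1)\le5000\,\omega\,\mathbb ES_\tau.\tag{11}$$
If $\varepsilon^2F(n+1)<100F(n)$, this follows from (10), because $F(n)\le\tilde F$.

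Otherwise choose $s=100/(\varepsilon^2F(n+1))$, so that $sF(n)\le1$. By (6), $e^{-\delta}\le e\varepsilon/\sqrt{200}<\varepsilon/5$. Apply (8) with $v=\tau-n$, and use (7):
$$\varepsilon\le\mathbb EY+\sum_{j\ge1}e^{j-1-j\delta}\le\mathbb EY+\frac{\varepsilon/5}{1-e/5}\le\mathbb EY+\frac\varepsilon2 .$$
Thus $\varepsilon^3F(n+1)\le200\,\omega\,\mathbb ES_\tau$, which proves (11).

By (10), we also have $F(n+1)\le50\kappa\omega\,\mathbb ES_\tau$. Combining this with (11) gives
$$\varepsilon F(n+1)=\big(\varepsilon^3F(n+1)\big)^{1/3}F(n+1)^{2/3}\le233\,\kappa^{2/3}\omega\,\mathbb ES_\tau.$$
Therefore $F(n+\varepsilon)\le F(n)+\varepsilon F(n+1)\le300\,\kappa^{2/3}\omega\,\mathbb ES_\tau$. ∎

**Theorem 1 (Average budget).** *In the model of Section II, for every $N$ and every $M>0$,*
$$\bar J_{\rm in}(M)\le\bar J_{\rm bl}(M)\le J_{\rm th}(M)\le\Gamma\,\bar J_{\rm in}(M).$$
*In particular, the factor is below $64$ for Gaussian plants with $\|A_i\|\le\sqrt2$.*

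*Proof.* Only the last inequality needs proof. We apply Lemma 4 to the time of each retransmission, and show that consecutive attempts are the best blind substitute. The details are in Appendix B. ∎

The dependence on $\kappa$ comes only from rounding to whole slots. It disappears in continuous time.

**Corollary 1 (Riemann versus Lebesgue sampling).** *Let $X_t=\int_0^tCe^{A(t-v)}B\,dW_v$, where $A,B,C$ are any matrices of compatible sizes and $W$ is a standard Wiener process. Let $m$ be deterministic and locally square integrable. For every random time $\tau\ge0$ with mean $T\in(0,\infty)$,*
$$\int_0^T\mathbb E\|X_t\|^2dt\le50\,\mathbb E\int_0^\tau\|X_t-m_t\|^2dt.$$

Dividing by $T$ compares periodic sampling with any renewal sampler of the same mean interval. By [2], the best constant is at least $3$.

*Proof.* Denote the left side by $F(T)$, and assume it is positive. Put $S_t=\int_0^t\|X_v-m_v\|^2dv$ and $D(t)=-\ln\mathbb E\exp(-s\int_0^t\|X_v\|^2dv)$. The Karhunen–Loève expansion gives (6) with $\omega=1$. The convexity argument of Lemma 3 applies to $X$ sampled on a uniform grid. Refining the grid and using bounded convergence shows that $D$ is convex. Now repeat Step 1 of Lemma 4, with $\lambda$ a supporting line of $D$ at $T$ and $s=12/F(T)$. ∎

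We turn to the per-slot constraint. Put
$$\underline p=\min_ip_i,\qquad \bar p=\max_ip_i,\qquad \varrho=\kappa^{2\bar p/\underline p}.$$
Let $b$ be the least integer with
$$b\ge\max\{4\ln\varrho,\ \ln((M+b)/\underline p)\}.\tag{12}$$
For bounded $\kappa$ and $\underline p$ bounded away from zero, $b=O(\log(M+1))$. Logarithmic channel overheads are known for windows scheduling on reliable channels [14].

**Theorem 2 (Per-slot limit).** *For every $N$ and every integer $M\ge1$, Algorithm 1 gives*
$$J_{\rm bl}(M+b)\le2\varrho^7\,\Gamma\,\bar J_{\rm in}(M).$$
*If $M\ge2b$, it also gives*
$$J_{\rm bl}(M)\le2\varrho^{\,8+2bN/M^2}\,\Gamma\,\bar J_{\rm in}(M).$$

*Proof.* See Appendix C. ∎

The second bound deteriorates when $N\gg M^2/\log M$. For identical plants, a direct argument that avoids the relaxation covers all sizes.

**Theorem 3 (Identical plants).** *Suppose that all plants, sensors and links are identical. The constants*
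$$\ell=\sup_{n\ge1}\sum_{k\ge n}\sqrt{f(n)/f(k)},\qquad C_1=\sup_{n\ge1}\frac{p\,\Phi(n+1)}{f(n)}$$
*are finite. For all integers $1\le M\le N$, oldest-first has cost at most $4\omega\ell^2C_1\,J_{\rm in}(M)$.*

*Proof.* See Appendix D. ∎

## V. Worst-Case Study

We now show by explicit examples that both parameters in Theorem 1 are needed.

**Theorem 4 (Tightness).** *Let $\kappa_0\ge66$ and $\omega_0\ge5$. There are a scalar plant with $\kappa\le\kappa_0$ and $\omega=\omega_0$, a reliable link, and a budget $M$ such that*
$$\bar J_{\rm bl}(M)\ge\tfrac1{50}\,\omega_0\kappa_0^{2/3}\,\bar J_{\rm in}(M).$$
*There is also a Gaussian example with $\kappa\le\kappa_0$ and ratio at least $\kappa_0^{2/3}/7$.*

*Proof.* Take a fully observed plant with $A=a=\sqrt{\kappa_0-2}\ge8$ and $B=1$. Put $\varepsilon=a^{-2/3}\le1/4$ and $M=1/(n+\varepsilon)$, for an integer $n$ chosen below. Under (4), the long-run fraction of slots with age at most $n$ is at most $nM$. Since $f(n+1)\ge a^{2n}$,
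$$\bar J_{\rm bl}(M)\ge\frac{\varepsilon a^{2n}}{n+\varepsilon}.\tag{13}$$

Let $w^2=\pi e/(2\omega_0)<1$. With probability $1-\eta$, the noise is uniform on $[-w,w]$. Otherwise it is centered Gaussian, with the variance that makes the total variance one. For small $\eta$ its density is at most $1/(2w)$, so we may take $\omega=\omega_0$.

The informed scheme uses the estimator of the blind schemes. It ends a cycle at the first age $k$ with $|\xi_k|>w$. At age $n$ it also ends the cycle unless $|X_n|\le2\varepsilon wa^{n-1}$. At age $n+1$ it always ends it. Let $\tau$ be the cycle length.

Write $X_n=a^{n-1}(\xi_1+r)$. If $\xi_1,\dots,\xi_n$ all come from the uniform component, then $|r|\le w/2$, and the test at age $n$ is passed with probability $2\varepsilon$. Hence $\mathbb E\tau\ge(1-\eta)^n(n+2\varepsilon)$. The density bound also gives $\mathbb P(\tau=n+1)\le2\varepsilon$.

The event $\{\tau\ge k\}$ is independent of $\xi_k$, so
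$$\mathbb E[X_k^2;\tau\ge k]\le a^2\,\mathbb E[X_{k-1}^2;\tau\ge k]+1.$$
On that event, $|X_{k-1}|\le wa^{k-1}/(a-1)$. The ages up to $n$ therefore cost at most $2w^2a^{2n-2}+n$. Age $n+1$ costs at most $8\varepsilon^3w^2a^{2n}+1=8w^2a^{2n-2}+1$.

Choose $n$ so that $n+1\le w^2a^{2n-2}$. Then choose $\eta$ so small that $\mathbb E\tau\ge n+\varepsilon$. The scheme satisfies (4) and costs at most $11w^2a^{2n-2}/(n+\varepsilon)$. By (13), the ratio is at least $a^{4/3}/(11w^2)\ge\omega_0\kappa_0^{2/3}/50$.

For standard Gaussian noise, take $n=1$. Continue to age $2$ exactly when $|\xi_1|\le z$, where $\mathbb P(|\xi_1|\le z)=\varepsilon$. Then $z\le2\varepsilon$, the mean cycle length is $1+\varepsilon$, and a cycle costs at most $2+4a^2\varepsilon^3=6$. The ratio is at least $a^{4/3}/6\ge\kappa_0^{2/3}/7$. ∎

## VI. Conclusion

Under an average channel budget, the worst-case price of data-blind scheduling has order $\omega\kappa^{2/3}$, whatever the number of plants, their dimensions and their loss probabilities. Constant factors persist under a per-slot limit in the regimes of Theorems 2 and 3. We have not determined the sharp numerical constants. It also remains open whether a constant factor holds for arbitrarily many heterogeneous plants on a fixed number of channels.

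## Appendix

### A. Proof of Lemma 2

In Case 1, diagonalize $HH^T$ and use $\mathbb Ee^{-s(\sqrt\sigma Z-y)^2}\le(1+2s\sigma)^{-1/2}$ for a standard Gaussian $Z$.

In Case 2, we use the geometric Brascamp–Lieb inequality [15], as is done for marginals of product measures in [16], [17]. It states that if unit vectors $\theta_j\in\mathbb R^m$ and weights $c_j>0$ satisfy $\sum c_j\theta_j\theta_j^T=I$, then for nonnegative integrable $g_j$,
$$\int_{\mathbb R^m}\prod_jg_j(\langle z,\theta_j\rangle)^{c_j}dz\le\prod_j\Big(\int g_j\Big)^{c_j}.$$

By scaling, assume $2s=1$. Let $\pi_1,\dots,\pi_m\le d$ be the densities of the coordinates of $\xi$. Let $\sigma_k$ be the positive eigenvalues of $H^TH$, with orthonormal eigenvectors $e_k$. Put
$$\Pi=(I+H^TH)^{-1},\qquad c_j=\Pi_{jj}\in(0,1],\qquad b_k=\frac{\sigma_k}{1+\sigma_k}.$$
Let $\theta_j$ be the $j$th column of $\Pi^{1/2}$ divided by $\sqrt{c_j}$. Then
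$$\sum_jc_j\theta_j\theta_j^T+\sum_kb_ke_ke_k^T=I,\qquad \sum_kb_k=\sum_j(1-c_j).$$

Substitute $x=\Pi^{1/2}z/\sqrt\omega$. Then $x_j=\sqrt{c_j/\omega}\,\langle z,\theta_j\rangle$. For suitable constants $y_k$, we also have $\omega\|Hx-y\|^2\ge\sum_kb_k(\langle z,e_k\rangle-y_k)^2$.

Apply the inequality to the functions $\pi_j(\sqrt{c_j/\omega}\,v)^{1/c_j}$ and $e^{-(v-y_k)^2/2}$. Since $\int\pi_j^{1/c_j}\le d^{1/c_j-1}$, we obtain
$$\int e^{-\omega\|Hx-y\|^2/2}\prod_j\pi_j(x_j)\,dx\le(\det\Pi)^{1/2}\prod_j\Big(\frac{2\pi d^2}\omega\Big)^{(1-c_j)/2}c_j^{-c_j/2}.$$
The last product is at most one, because $\omega=2\pi ed^2$ and $c^{-c}\le e^{1-c}$. ∎

### B. Proof of Theorem 1

Fix an informed scheme with finite cost that satisfies (4). Choose horizons $L\to\infty$ along which every sensor's transmission rate converges, say to $r_i$. Then $\sum_ir_i\le M$. Fix a sensor, drop its index, and let $\mathcal J$ be the lower limit of its average cost along these horizons.

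**Part 1: one cycle.** Let $\mathcal G_t$ be generated by the seed, the measurements before $t$, and the outcomes up to $t$. The estimate $\hat x(t)$ is $\mathcal G_t$-measurable. Its expected cost therefore equals that of $c+\|z(t)-\hat x(t)\|^2$, and we use this expression as the cost.

Consider a cycle starting in slot $\sigma<L$. Put $R=L-\sigma$ and condition on $\mathcal G_\sigma$. The estimates to be used until the next delivery are now fixed, and $\xi(\sigma),\xi(\sigma+1),\dots$ are fresh. By (1), the first $n$ slots of the cycle cost $S_n$, with $m_k=\hat x(\sigma+k-1)-A^kz(\sigma-1)$.

Draw the outcomes of this sensor's next attempts in advance, and let $G$ count the failures before the first success. Let $\sigma+\tau_j$ be the slot of attempt $j+1$ when all preceding attempts after $\sigma$ are made to fail. Put $\tau_j=\infty$ if there is no such attempt. The variable $G$ is independent of $S$ and of the $\tau_j$. Within the horizon, the cycle has length $\tau=\tau_G\wedge R$.

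The means $t_j=\mathbb E[\tau_j\wedge R]$ satisfy $t_{j+1}-t_j\ge\mathbb P(\tau_j<R)$. Markov's inequality gives
$$t_0\ge1,\qquad t_{j+1}\ge t_j+\max\{0,\,1-t_j/R\}.\tag{14}$$
Fix $\theta>0$ and put $\varphi(t)=F(t)-\theta t$. This function is convex and tends to infinity. Applying Lemma 4 to each $\tau_j\wedge R$ gives
$$\mathbb E[\Gamma S_\tau-\theta\tau]\ge\sum_jpq^j\varphi(t_j)\ge\mu_R,\tag{15}$$
where $\mu_R\ge\min\varphi$ is the infimum of the middle sum subject to (14).

**Part 2: consecutive attempts.** We show that
$$\liminf_{R\to\infty}\mu_R\ge\mu:=\inf_{h\ge1}\{\Phi(h)-\theta(h+q/p)\}.\tag{16}$$
Take nearly minimizing sequences along values of $R$ that realize the lower limit. Pass to a subsequence on which every $t_j$ converges, to $t_j^*\in[1,\infty]$. By (14), $t_{j+1}^*\ge t_j^*+1$. By Fatou's lemma, the lower limit is at least $\sum_jpq^j\varphi(t_j^*)$.

Let $t^\circ$ minimize $\varphi$ on $[1,\infty)$, and put
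$$h=\sup_j\min\{t_j^*-j,\ t^\circ-j\}\in[1,t^\circ].$$
The sequence $t_j^*-j$ is nondecreasing and $t^\circ-j$ is decreasing. Hence $h+j$ lies between $t_j^*$ and $t^\circ$ for every $j$. Convexity gives $\varphi(h+j)\le\varphi(t_j^*)$. Averaging with the weights $pq^j$ proves (16).

**Part 3: summation.** Sum (15) over the cycles that start before $L$. Their lengths add up to $L$, and their expected number is $1+p\sum_{1\le t<L}\mathbb Eu(t)$. For any fixed $R_0$, at most $R_0$ of them have $R\le R_0$. Dividing by $L$ and using (16), we get
$$\Gamma\mathcal J\ge\theta+pr\mu .$$
If $r=0$, letting $\theta\to\infty$ contradicts finiteness of the cost. So there is $h\ge1$ with $r(h)=r$.

Take $\theta$ to be the right derivative of $\Phi$ at $h$. Then $\mu=\Phi(h)-\theta(h+q/p)$. Since $pr(h+q/p)=1$, we obtain $\Gamma\mathcal J\ge pr\,\Phi(h)$, which is the cost of threshold $h$ by Lemma 1. The resulting thresholds have total rate at most $M$. Summing over the sensors completes the proof. ∎

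### C. Proof of Theorem 2

Put $\chi=\varrho^{\underline p}=\kappa^{2\bar p}$. By Lemma 1, $\Phi_i(h+1)\le\chi\Phi_i(h)$. Suppose that Algorithm 1 is run with
$$\Lambda:=\sum_i\frac1{p_iT_i}\le M'-b,\qquad M'\le M+b.\tag{17}$$

**Part 1: waiting times.** Condition on the phase of one sensor, and consider its request in slot $t$. Let $W$ be the number of slots until it holds a channel.

Suppose $W\ge w$ for an integer $w\ge1$. Let $t-L$ be the last slot before $t$ with an unused channel, where slot $0$ qualifies. All channels are busy from slot $t-L+1$ through slot $t+w-1$. These $M'(L+w-1)$ attempts serve only requests from slots $t-L+1,\dots,t$ and at most $M'-1$ sensors left in service after slot $t-L$.

For fixed $L$, assign an independent geometric number of required attempts to each of these requests and remaining services, including discarded requests. Take $\theta=\underline pb/(2M')$. For sensor $i$, the moment generating function at $\theta$ is $g_i\le(1-\theta/p_i)^{-1}$. Therefore
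$$g_i-1\le\frac{\theta/p_i}{1-b/(2M')}\le\frac b{M'}.$$

For every other sensor, the number $n_i$ of requests in the window is $\lfloor L/T_i\rfloor$ or $\lceil L/T_i\rceil$, with mean $L/T_i$. These numbers are independent, and $\mathbb Eg_i^{n_i}\le\exp((g_i-1)L/T_i)$. The tagged sensor satisfies the same bound with one extra factor $g_i$. That factor and the remaining services together contribute at most $e^b$.

By (17), $\Lambda/(1-b/(2M'))\le M'-b/2$. A Chernoff bound and a union bound over $L$ give
$$\mathbb P(W\ge w)\le\sum_{L\ge1}e^{\,b+\theta L(M'-b/2)-\theta M'(L+w-1)}\le\frac{4M'}{\underline pb^2}\,e^{\,b-\underline pb(w-1)/2}.$$
By (12), the prefactor is at most $e^b$, and $\underline pb/2\ge2\ln\chi$. With $w_0=1+4/\underline p$, it follows that $\mathbb P(W\ge w)\le\chi^{-2(w-w_0)}$ for all real $w\ge w_0$. Hence $\mathbb E\chi^W\le2\chi^{w_0}$.

**Part 2: cost.** Charge each cycle to the first request after its starting slot. Distinct cycles are charged to distinct requests. A cycle has length at most $T_i+W+G$, where $G$ counts the failures after the wait and is independent of $W$.

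Since $h_i^*+q_i/p_i\le T_i\le h_i^*+1/p_i+\nu$, the average cost of plant $i$ is at most
$$\frac{\sup\mathbb E\,\Phi_i(T_i+W)}{T_i}\le2\chi^{\lceil1/p_i\rceil+\nu+w_0}J_i(h_i^*)\le2\varrho^7\chi^\nu J_i(h_i^*).$$
The supremum is over requests and phases. By Theorem 1, the total cost is at most $2\varrho^7\chi^\nu\Gamma\bar J_{\rm in}(M)$.

**Part 3: parameters.** For the first bound, take $M'=M+b$ and $\nu=0$. Then (17) holds.

For the second, take $M'=M$ and $\nu=\lceil2bN/(\underline pM^2)\rceil$. With $r_i=r_i(h_i^*)$, concavity gives
$$\Lambda\le\sum_i\frac{r_i}{1+\nu\underline pr_i}\le\frac M{1+\nu\underline pM/N}\le\frac M{1+2b/M}\le M-b.$$
Finally, $\chi^\nu\le\varrho^{1+2bN/M^2}$. ∎

### D. Proof of Theorem 3

By (2), controllability and the Jordan form, $f(k)$ lies between two positive constant multiples of $k^{2j_0}\rho^{2k}(A)$, for some integer $j_0\ge0$. Since $\rho(A)>1$ and $\rho^2(A)q<1$, both $\ell$ and $C_1$ are finite.

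Attach an independent Bernoulli($p$) mark to each channel in each slot, including slots $t\le0$. Place the scheduled sensors on the channels in index order. An attempt succeeds if its mark is one. Let $\mathcal T$ be the number of consecutive slots needed to collect more than $N-M$ ones.

**Part 1: oldest-first.** While a sensor is not among the first $M$, every success removes one sensor ahead of it. After a delivery it therefore waits for at most a copy of $\mathcal T$ slots. It then transmits until it succeeds. The expected cost of a cycle is at most $\mathbb E\Phi(\mathcal T+1)$, and cycles start at rate $Mp$. The policy thus costs at most $MC_1\,\mathbb Ef(\mathcal T)$.

**Part 2: informed schemes.** Fix $t$, compute $\mathcal T$ backwards from slot $t$, and condition on all marks. Suppose $\mathcal T\le t$. At most $N-M$ deliveries occur in the last $\mathcal T-1$ slots. So at least $M$ sensors have age at least $\mathcal T$.

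Put $\theta=f(\mathcal T)/(2\omega\ell^2)$. For a delivery in slot $\sigma=t-k+1$, let $Y=c+\|X_k-m_k\|^2$ be the cost that its plant would have at time $t$ if there were no later delivery. The innovations from slot $\sigma$ on are independent of the marks and of $\mathcal G_\sigma$. Hence Lemma 2 gives
$$\mathbb E[e^{-Y/\theta}\mid\text{marks},\mathcal G_\sigma]\le\Big(1+\frac{2f(k)}{\omega\theta}\Big)^{-1/2}\le\frac1{2\ell}\sqrt{\frac{f(\mathcal T)}{f(k)}}.$$

Apply $Y\ge\theta-\theta e^{-Y/\theta}$ to $M$ sensors of age at least $\mathcal T$. Enlarge the subtracted sum to all deliveries with $k\ge\mathcal T$. There are at most $M$ of these for each $k\le t$, and $N$ for $k=t+1$. The conditional expected cost in slot $t$ is therefore at least
$$\theta\,\max\Big\{0,\ \frac M2-N\sqrt{\frac{f(\mathcal T)}{f(t+1)}}\Big\}.$$
The law of $\mathcal T$ does not depend on $t$. Letting $t\to\infty$ and using monotone convergence gives
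$$J_{\rm in}(M)\ge\frac{M}{4\omega\ell^2}\,\mathbb Ef(\mathcal T).$$
Together with Part 1, this proves the theorem. ∎

## References

[1] T. Chang, X. Cao and W. X. Zheng, "A lightweight sensor scheduler based on AoI function for remote state estimation over lossy wireless channels," arXiv:2308.07127, 2023.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] M. Thelander Andrén, B. Bernhardsson, A. Cervin and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489, 2017.

[4] Y. Sun, Y. Polyanskiy and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[5] T. Z. Ornee and Y. Sun, "Remote estimation of Gauss–Markov processes over multiple channels: A Whittle index policy," arXiv:2305.04809, 2023.

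[6] X. Chen, X. Liao and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652, 2020.

[7] R. Cogill, S. Lall and J. P. Hespanha, "A constant factor approximation algorithm for event-based sampling," *Proc. ACC*, 2007.

[8] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[9] S. Wu, K. Ding, P. Cheng and L. Shi, "Optimal scheduling of multiple sensors over lossy and bandwidth limited channels," arXiv:1804.05618, 2018.

[10] O. Ayan, M. Vilgelm, M. Klügel, S. Hirche and W. Kellerer, "Age-of-information vs. value-of-information scheduling for cellular networked control systems," *Proc. ICCPS*, 2019.

[11] R. V. Ramakanth, V. Tripathi and E. Modiano, "Monitoring correlated sources: AoI-based scheduling is nearly optimal," arXiv:2312.16813.

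[12] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, 2015.

[13] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[14] A. Bar-Noy and R. E. Ladner, "Windows scheduling problems for broadcast systems," *SIAM J. Comput.*, 2003.

[15] K. Ball, "Volume ratios and a reverse isoperimetric inequality," *J. London Math. Soc.*, 1991.

[16] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

[17] G. Livshyts, G. Paouris and P. Pivovarov, "On sharp bounds for marginal densities of product measures," *Israel J. Math.*, 2016.
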